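# Beyond the Mean-Field Equilibrium: Existence, Classification and Learnability of Symmetric Linear Equilibria in Large Single-Input Linear–Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**
Mean-field reinforcement learning takes the mean-field equilibrium (MFE) as the object to be learned. We ask which equilibria a large finite game has, and which of them its agents can learn. We study symmetric stationary linear feedback equilibria of discrete-time, average-cost linear–quadratic games with uncoupled dynamics and observed empirical means. For one population with a scalar input and any positive definite cost, we prove that such an equilibrium exists for every number of agents $N$. If the mean-field problem has no characteristic root on the unit circle, then for almost all games and all large $N$ the equilibria are in bijection with an explicit finite list of polynomials. Besides the MFEs, the list describes *critical* equilibria, whose empirical mean fluctuates at order one. A sign test decides, apart from borderline cases, which equilibria locally attract the independent natural policy gradient flow. In particular, a game with no MFE can have a unique and attracting equilibrium, and a tracking game can have exponentially many attracting equilibria while the one near its unique MFE is unstable. For networks of populations with vector inputs, we show that limits of equilibria with bounded gains and costs solve a Riccati equation with a complementarity term, and we prove a converse for nondegenerate solutions.

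**Keywords** Mean-field games · Feedback Nash equilibria · Multi-agent reinforcement learning · Natural policy gradient

## 1 Introduction

Reinforcement learning (RL) with many strategic agents is difficult because each agent learns in an environment made of other learners. The mean-field approach [8, 13] avoids this difficulty by letting the number of agents tend to infinity. Zaman, Miehling and Başar [17] developed the approach for linear–quadratic (LQ) games on a network of populations. They showed that the non-stationary MFE is a finite-dimensional feedback on an agent's own state and the mean field. They also showed that it is an approximate Nash equilibrium of the finite game, and that it can be learned from a simulator under a contraction condition.

The purpose of this program is to understand learning in the finite game. Suppose, then, that the simulator is removed. The agents feed back the empirical mean that they observe, and each improves its own policy by gradient descent. The rest points of this process are the exact feedback Nash equilibria. To know what can be learned, one must know whether these equilibria exist, what they all are, and which of them attract. A fixed-point analysis of the infinite-population game answers none of these questions.

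We answer them for symmetric linear equilibria of one population with a scalar input, in any state dimension and with no monotonicity, contraction or weak-coupling assumption. The answer involves an effect that the mean-field limit omits. An agent moves the mean by order $1/N$ per step. If the mean has a mode that persists for order $N$ steps, the agent's cumulative influence is of order one, and it has a reason to spend effort on damping that mode. The equilibrium conditions can hold the mode at exactly this distance from instability. In the limit, stability acts as a constraint with its own multiplier, and the MFE is the case in which the multiplier is zero.

### 1.1 Contribution

Throughout, *equilibrium* means a symmetric, stationary, linear and stabilizing profile that is a Nash equilibrium against all causal deviations.

1. *Existence*: With one population and a scalar input, an equilibrium exists for every $N\ge2$ and every positive definite cost (Theorem 2).
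2. *Classification*: In the same setting, if there is no characteristic root on the unit circle, every limit of equilibria satisfies an explicit phase condition. For almost all such games this condition enumerates the equilibria exactly once $N$ is large (Theorem 3).
3. *Learnability*: For these equilibria we determine, apart from borderline cases, local stability when all agents run natural policy gradient independently (Theorem 4). From symmetric initial conditions, the basin and the rate do not depend on $N$.
4. *The limit on networks*: For any number of populations and inputs, we derive the equation satisfied by limits of equilibria with bounded gains and costs. Its nondegenerate solutions are attained (Theorem 1).

For the single-population, single-input tracking game of [17], these results give a sharp dimension threshold. In state dimension at most three, the large game has one equilibrium, and it converges to the MFE. In dimension four there is an open set of games in which that equilibrium is unstable under learning and another one attracts.

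### 1.2 Related Work

When each agent feeds back only its own state, ergodic LQ games and their limits are treated by Bardi and Priuli [1]. For closed-loop equilibria on a finite horizon, convergence results are due to Cardaliaguet et al. [2], Lacker [12] and, in the LQ case, Huang and Zhou [9]. Cirant and Redaelli [4] and Redaelli [15] study long-time and large-population limits of LQ Nash systems under structural conditions such as displacement monotonicity.

Cardaliaguet and Rainer [3] showed that ergodic games can have limits other than the MFE. Their construction uses approximate equilibria with memory and punishment, and they list the Markov case as open. See [18] for recent work on the ergodic convergence problem. Our equilibria are exact, memoryless, linear and symmetric, and our aim is to find all of them. That LQ games can have several feedback equilibria is classical [5]. The idea that strategic interaction can turn individual shocks into aggregate risk goes back to Jovanovic [10].

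The closest work on learning is that of Roudneshin, Arabneydi and Aghdam [16], who study policy gradient with one learner and $N-1$ imitators. We use their coordinates, and Lemma 1 is a multi-population, average-cost form of their Riccati equation. They assume that this equation has a unique stable solution, whereas we determine its solution set. Natural policy gradient was analyzed for LQ control in [6] and for stationary LQ mean-field games in [7]. Mazumdar et al. [14] showed that gradient play can avoid Nash equilibria of LQ games. Our a priori estimate is a version of Kalman's return-difference identity [11].

### 1.3 Outline

Section 2 defines the game. Section 3 treats the large-population limit, existence and classification. Section 4 treats learning and gives examples, and Section 5 concludes. The proofs are in the Appendix.

### 1.4 Notation

A matrix is *stable* if its spectral radius $\rho$ is less than one. A polynomial is *Schur* if its roots lie in the open unit disc. The unit circle is $\mathbb T$, and $M^{\mathsf H}$ is the conjugate transpose of $M$. With $m$ the state dimension, we write $\tilde g(\zeta)=\zeta^m g(1/\zeta)$ and $\hat g(\zeta)=\zeta^m g(\zeta)$.

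## 2 Preliminaries: Feedback Equilibria in Multiple Populations

There are $L$ populations. Population $l$ has $N_l=\gamma_lN\ge2$ agents, where the $\gamma_l$ are fixed positive integers, with $\gamma_1=1$ if $L=1$. Put $\epsilon=1/N$ and $\epsilon_l=1/N_l$. Agent $n$ of population $l$ has a state in $\mathbb R^m$ that follows

$$Z^{n,l}_{t+1}=A^lZ^{n,l}_t+B^lU^{n,l}_t+W^{n,l}_t .$$

Each pair $(A^l,B^l)$ is controllable. The noises are independent with law $\mathcal N(0,\Sigma^l)$, $\Sigma^l\succ0$, and are independent of the square-integrable initial states.

Let $z_t\in\mathbb R^{mL}$ collect the empirical means of the populations, and let $E_lz_t$ be its $l$th block. For a given agent of population $l$, let $\xi_t=Z^{n,l}_t-E_lz_t$. The agent minimizes

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|U_t^{n,l}\|^2_{R^l}+\|(\xi_t,z_t)\|^2_{\mathbf Q^l}\big],\qquad \mathbf Q^l=\begin{bmatrix}Q^l_{11}&Q^l_{12}\\ Q^l_{21}&Q^l_{22}\end{bmatrix}.$$

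The following assumption is in force throughout.

**Assumption 1** For all $l$, $R^l\succ0$ and $\mathbf Q^l\succeq\operatorname{diag}(cI,0)$ for some $c>0$. Moreover, $\sum_lQ^l_{22}\succ0$.

For $L=1$ this says that the cost is positive definite. The *tracking game* is the case in which the state cost is

$$\|Z^{n,l}\|^2_{Q^l}+\sum_k\|Z^{n,l}-E_kz\|^2_{C^{lk}},\qquad Q^l\succ0,\quad C^{ll}\succ0,\quad C^{lk}=C^{kl}\succeq0 .$$

This is the cost of [17] with zero offsets. There an agent is left out of its own population's mean, which multiplies $C^{ll}$ by $(1-\epsilon_l)^{-2}$. Our proofs are unaffected by such a smooth dependence of $Q_{11}^l$ on $\epsilon$. Unlike the agents of the finite game in [17], ours observe $z_t$.

A *symmetric linear profile* has the form $U^{n,l}=-K_l\xi-G_lz$. Let $A,B,R,K$ be the block-diagonal matrices formed from the populations, and let $G$ and $Q_{12}$ have block rows $G_l$ and $Q_{12}^l$. Put $H=A-BK$, with diagonal blocks $H_l$, and $F=A-BG$. The profile is *stabilizing* if $H$ and $F$ are stable.

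**Definition 1** An *equilibrium* is a stabilizing symmetric linear profile against which no agent can lower its cost by any causal policy, even one that observes all states.

**Definition 2** An *MFE* is a gain $G$ with $\rho(F)\le1$ such that, for some $X$,

$$RG=B^\top XF,\qquad X=Q_{12}+A^\top XF. \tag{1}$$

As in [17], (1) expresses the generic agent's optimality conditions at every time along $z_{t+1}=Fz_t$. The accompanying gain $K_l^*$ is the LQR gain for $(A^l,B^l,Q^l_{11},R^l)$, with Riccati solution $P_l^*$. We write $H^*=A-BK^*$. In the tracking game $Q_{12}$ is symmetric and positive definite, and (1) is a standard Riccati equation. We denote its stabilizing solution by $(X^*,G^*,F^*)$.

For a stabilizing profile, define $P_l,Y_l,V_l$ by

$$\begin{aligned}P_l&=Q^l_{11}+K_l^\top R^lK_l+H_l^\top P_lH_l,\\ Y_l&=Q^l_{12}+K_l^\top R^lG_l+H_l^\top Y_lF,\\ V_l&=S_l+F^\top V_lF,\qquad S_l:=Q^l_{22}+G_l^\top R^lG_l .\end{aligned}\tag{2}$$

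**Lemma 1** *A stabilizing symmetric linear profile is an equilibrium if and only if, for all $l$,*

$$\begin{aligned}M_{1,l}&:=B^{l\top}\big[(1-\epsilon_l)P_l+\epsilon_lE_lY_l^\top\big]H_l-R^lK_l=0,\\ M_{2,l}&:=B^{l\top}\big[(1-\epsilon_l)Y_l+\epsilon_lE_lV_l\big]F-R^lG_l=0 .\end{aligned}\tag{3}$$

*The cost of the profile is $(1-\epsilon_l)\operatorname{tr}(P_l\Sigma^l)+\epsilon\operatorname{tr}(V_l\bar\Sigma)$, where $\bar\Sigma=\operatorname{diag}(\Sigma^k/\gamma_k)$.*

Setting $\epsilon_l=0$ in (3) gives (1). This step is unjustified when $\rho(F)\to1$, because $V_l$ may then be of order $N$.

## 3 Equilibria of the Large-Population Game

### 3.1 The Limit in Multiple Populations

Given matrices $\Pi_l$, let $\hat\Pi$ have block rows $E_l\Pi_l$. The *limit system* is

$$\begin{gathered}RG=B^\top XF,\qquad X=Q_{12}+A^\top XF+\hat\Pi-H^{*\top}\hat\Pi F,\\ \rho(F)\le1,\qquad \Pi_l\succeq0,\qquad \Pi_l=F^\top\Pi_lF .\end{gathered}\tag{4}$$

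The second line is a complementarity condition: the multipliers $\Pi_l$ vanish if $F$ is stable.

Suppose that the eigenvalues of $F$ on $\mathbb T$ are simple, and let $\lambda_j$ be those in the closed upper half-plane. These eigenvalues and their spectral projectors $\mathcal P_\lambda$ continue smoothly to nearby $G$. Put

$$\delta_j=1-|\lambda_j|^2,\qquad T_j(S)=\sum_{\lambda\in\{\lambda_j,\bar\lambda_j\}}\mathcal P_\lambda^{\mathsf H}S\mathcal P_\lambda .$$

We consider multipliers of the form

$$\Pi_l=\gamma_l^{-1}\sum_jy_jT_j(S_l).\tag{5}$$

Let $Y$ have block rows $Y_l$, computed from (2) with $K=K^*$. With $X=Y+\hat\Pi$, system (4) becomes the following square system in $(G,y)$:

$$B^\top(Y+\hat\Pi)F-RG=0,\qquad \delta_j=0\ \text{ for all }j.\tag{6}$$

We call a solution *nondegenerate* if all $y_j>0$ and the Jacobian of (6) is invertible.

**Theorem 1**

*(a) Every sequence of equilibria with $N\to\infty$ and bounded gains and costs has a subsequence along which $K\to K^*$ and $(G,\epsilon_lV_l)$ converges to a solution $(G,\Pi_l)$ of (4). The costs converge to $\operatorname{tr}(P_l^*\Sigma^l)+\gamma_l\operatorname{tr}(\Pi_l\bar\Sigma)$. If all $\Pi_l=0$, then $G$ is an MFE and the stationary variance of $z_t$ tends to zero. Otherwise $\rho(F)=1$ and this variance stays bounded away from zero. If the eigenvalues of $F$ on $\mathbb T$ are simple, then (5) holds with $y_j\ge0$.*

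*(b) For every nondegenerate solution and all large $N$, there is an equilibrium within $\mathcal O(1/N)$ of it.*

*(c) In the tracking game the MFE is unique and nondegenerate. A fixed neighborhood of $(K^*,G^*)$ contains exactly one equilibrium for all large $N$.*

We call a sequence of equilibria *critical* if some limiting $\Pi_l$ is nonzero. Population $l$ then pays strictly more than its mean-field cost.

In a single tracking population, with any number of inputs, the equilibria with $G\ne G^*$ have a property that holds at every $N$. It bears on the question in [17] about disobedient agents.

**Proposition 1** *Consider an equilibrium of the tracking game with $L=1$ and any $N\ge2$. If one agent ignores the mean and plays $U=-KZ$, the mean evolves with matrix $F^\circ=(1-\epsilon)F+\epsilon H$. Either $G=G^*$ exactly, or $\rho(F^\circ)>1$.*

Thus the MFE law is the only equilibrium law of motion whose stability can survive one agent opting out.

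### 3.2 Existence and Classification for a Single Input

From now on, unless stated otherwise, $L=1$, the input is scalar, and $R=1$ by scaling. No boundedness assumption is needed in this case.

**Theorem 2** *With one population and a scalar input, an equilibrium exists for every $N\ge2$.*

Let $a(\zeta)=\det(\zeta I-A)$ and $b(\zeta)=\operatorname{adj}(\zeta I-A)B$. By controllability, the entries of $b$ form a basis of the polynomials of degree less than $m$. Hence the gains correspond bijectively to the real monic polynomials

$$h=a+Kb=\det(\zeta I-H),\qquad f=a+Gb=\det(\zeta I-F).$$

Define

$$s_{ik}(\zeta)=a(1/\zeta)a(\zeta)+b(1/\zeta)^\top Q_{ik}\,b(\zeta),\qquad i,k\in\{1,2\}.$$

The matrix $\mathbf s=(s_{ik})$ is Hermitian and positive definite on $\mathbb T$. The LQR polynomial $h^*$ is the Schur factor in $\hat s_{11}=\kappa h^*\tilde h^*$, $\kappa>0$. The roots of $\hat s_{12}$ are the *characteristic roots* of the mean-field problem: a gain with $\rho(F)\le1$ is an MFE if and only if $f$ divides $\hat s_{12}$ (see the Appendix).

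**Assumption 2** $s_{12}$ has no zero on $\mathbb T$.

This always holds in the tracking game, where $s_{12}=s_{22}>0$ on $\mathbb T$.

**Definition 3** A real monic polynomial $f$ of degree $m$ is *admissible* if $f=rq$, where $r$ is a monic Schur divisor of $\hat s_{12}$, the roots of $q$ are simple and lie on $\mathbb T$, and

$$\Gamma(\omega):=\frac{\omega f'(\omega)}{h^*(\omega)\,s_{12}(\omega)}\ \text{ is real and negative at every root $\omega$ of $q$.}\tag{7}$$

The admissible polynomials with $q=1$ are the MFEs. To list the others, write

$$q=q_0\prod_{j=1}^d(\zeta^2-2\zeta\cos\theta_j+1),\qquad 0<\theta_1<\dots<\theta_d<\pi,$$

where $q_0$ divides $\zeta^2-1$. Let $\varphi(\theta)$ be a continuous argument of $\zeta^dq_0r/(h^*s_{12})$ at $\zeta=e^{i\theta}$, $0<\theta<\pi$. Differentiating the product shows that $\Gamma(e^{i\theta_j})$ is a positive multiple of $(-1)^{j-1}ie^{i\varphi(\theta_j)}$. At a root $\omega=\pm1$, the ratio $\omega f'(\omega)/h^*(\omega)$ is positive. So (7) says that

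$$s_{12}<0\text{ at the roots of }q_0,\qquad \varphi(\theta_j)\equiv(j-\tfrac12)\pi\pmod{2\pi}\ \text{ for all }j.\tag{8}$$

There are finitely many choices of $(r,q_0)$, and $\varphi$ does not depend on the $\theta_j$. The list can therefore be read off from finitely many phase plots.

An admissible $f$ is *regular* if every root of $r$ is a simple root of $\hat s_{12}$ and $\varphi'(\theta_j)\neq0$ for all $j$. The game is *regular* if all its admissible polynomials are.

**Theorem 3** *Consider one population with a scalar input, under Assumption 2.*

*(a) Along any sequence of equilibria with $N\to\infty$, we have $h\to h^*$, and every limit point of $f$ is admissible.*

*(b) If $f$ is admissible and regular, a fixed neighborhood of $(h^*,f)$ contains exactly one equilibrium for all large $N$. It lies within $\mathcal O(1/N)$ of $(h^*,f)$. For each root $\omega$ of $q$, its matrix $F$ has an eigenvalue $\lambda_N\to\omega$ with*

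$$N(1-|\lambda_N|^2)\to\frac{s_{22}(\omega)}{|s_{12}(\omega)|^2\,|\Gamma(\omega)|}.$$

*(c) In a regular game, for all large $N$ the equilibria are in bijection with the finitely many admissible polynomials. Lebesgue-almost all games satisfying Assumptions 1 and 2 are regular.*

The equilibria with $q\ne1$ are critical, and the roots of $q$ are the frequencies at which the empirical mean fluctuates at order one. In a regular game, all equilibria approach MFEs if and only if (8) has no solution with $q\neq1$.

## 4 Independent Natural Policy Gradient in the Finite Game

### 4.1 Learning Dynamics

Let agent $n$ use $U^n=-\Theta_n\mathbf Z$, where $\mathbf Z\in\mathbb R^{mN}$ is the joint state and $\Theta_n$ is an arbitrary row vector. For a stabilizing $\Theta$, let $J_n$ be the agent's cost and $\Sigma_\Theta$ the stationary covariance of $\mathbf Z$. Each agent follows the natural gradient [6] of its own cost:

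$$\dot\Theta_n=-\tfrac12\,\nabla_{\Theta_n}J_n(\Theta)\,\Sigma_\Theta^{-1},\qquad n=1,\dots,N.\tag{9}$$

Symmetric profiles form an invariant set, on which (9) reads $\dot K=M_1$, $\dot G=M_2$. This restriction describes one learner whose updates are adopted by the whole population.

### 4.2 Which Equilibria Can Be Learned

For a regular admissible $f=rq$, the function $\Omega=\hat s_{12}/(\tilde h^*f)$ is analytic in the open disc. Consider two conditions.

- **(L1)** $\operatorname{Re}\Omega>0$ at the roots of $r$, and $\varphi'(\theta_j)>0$ for all $j$.
- **(L2)** $\operatorname{Re}\Omega>0$ at the roots of $h^*$, and $s_{11}s_{22}>2|s_{12}|^2$ at the roots of $q$.

**Theorem 4** *In the setting of Theorem 3, let $f$ be admissible and regular. For all large $N$, the associated equilibrium has the following properties.*

*(a) Under (L1), the flow (9) converges to it exponentially from every stabilizing symmetric profile in a neighborhood of $(h^*,f)$. The neighborhood and the rate do not depend on $N$.*

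*(b) Under (L1) and (L2), it is locally exponentially stable for (9) among all linear profiles, symmetric or not.*

*(c) If an inequality in (L1) or (L2) is strictly reversed, the linearization of (9) at the equilibrium has an eigenvalue with positive real part.*

We call the equilibrium *attracting* in case (b) and *unstable* in case (c). By the center-stable manifold theorem, the profiles from which (9) converges to an unstable equilibrium form a null set. The last inequality in (L2) rules out free riding. If it is reversed, small differences in the agents' contributions to damping a critical mode grow under learning.

### 4.3 Examples

The first example shows that the finite game can be solvable and learnable when the mean-field problem has no solution.

**Corollary 1** *Let $m=2$, $Q_{11}=Q_{22}=2I$, and*

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q_{12}=\begin{bmatrix}0&0\\-1&-1\end{bmatrix}.$$

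*There is no MFE in the sense of Definition 2. For all large $N$ there is exactly one equilibrium, and it is critical and attracting. It is given by $K=0$ and $G=[\,0\ \ -\lambda_N]$, where $\lambda_N\in(0,1)$ solves $(N-1)(1-\lambda^2)=5\lambda$.*

The next two examples concern the tracking game, whose MFE is unique.

**Corollary 2** *Consider the tracking game with one population and a scalar input.*

*(a) If $m\le3$, then for all large $N$ the equilibrium is unique, and it converges to the MFE.*

*(b) If $m=4d$, there is a nonempty open set of tracking games in which, for all large $N$, the equilibrium near the MFE is unstable and at least $\binom{2d-1}{d}$ critical equilibria are attracting.*

**Corollary 3** *For every $L$ there are $L$ single-input populations with $m=4$ such that the following holds. For all sufficiently small weights $C^{lk}$, $k\ne l$, and all large $N$, the tracking game has at least $2^L-1$ critical equilibria.*

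These results are consistent with the $\epsilon$-Nash bound of [17]. That bound says that the MFE is nearly an equilibrium of the finite game. Corollary 2 shows that agents who learn in the finite game need not arrive there.

## 5 Concluding Remarks and Future Directions

For one population with a scalar input, we have proved that a symmetric linear equilibrium always exists. For regular games without characteristic roots on the unit circle, we have listed all such equilibria for large $N$ and determined their local stability under independent learning, apart from borderline cases. On networks, system (4) replaces the mean-field Riccati equation as the limit of equilibria with bounded gains and costs.

Several questions remain. With several inputs or populations we have no a priori bound on the gains, so Theorem 1 may not cover all sequences of equilibria. We do not classify asymmetric or nonlinear equilibria. Theorem 4 is local and uses exact gradients, and a finite-sample version would have to handle mixing times of order $N$. Finally, Proposition 1 suggests that a learning algorithm could select the MFE by requiring stability to survive the defection of one agent.

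## Appendix

### Proof of Lemma 1

We drop the index $l$ where no confusion arises. Let one agent play $-K\xi-G_lz+v$. The deviations $\xi$ sum to zero within a population, so, up to noise,

$$\xi_{t+1}=H\xi_t+(1-\epsilon_l)B^lv_t,\qquad z_{t+1}=Fz_t+\epsilon_lE_l^\top B^lv_t .$$

The two noises are uncorrelated, with covariances $(1-\epsilon_l)\Sigma^l$ and $\epsilon\bar\Sigma$. Put $\mathcal V=\xi^\top P\xi+2\xi^\top Yz+z^\top Vz$. This is nonnegative, being the total cost of the noiseless trajectory with $v=0$. Let $\ell_t$ be the stage cost and $J$ the cost stated in the lemma. By (2),

$$\ell_t+\mathbb E_t\mathcal V_{t+1}-\mathcal V_t=J+2v_t^\top(M_1\xi_t+M_2z_t)+v_t^\top R'v_t,\qquad R'\succeq R^l.\tag{10}$$

Taking $v=0$ gives the cost formula. For small $\eta>0$, the deviation $v=-\eta(M_1\xi+M_2z)$ keeps $(\xi,z)$ stable and changes the cost by $-2\eta\,\mathbb E|M_1\xi+M_2z|^2+\mathcal O(\eta^2)$. The stationary covariance is positive definite, so (3) is necessary.

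Conversely, assume (3) and take any deviation with finite cost. By Assumption 1, the time averages of $\mathbb E|\xi_t|^2$ are bounded. The equation for $\xi$ gives the same for $B^lv_t$, and stability of $F$ then gives it for $z_t$. Hence $\liminf_T\mathbb E\mathcal V_T/T=0$. Summing (10) shows that the cost is at least $J$. □

### Proof of Theorem 1

(a) By the cost formula, $P_l$ and $\epsilon_lV_l$ are bounded. Pass to a subsequence along which they and the gains converge. In the limit $P_l\succeq cI+H_l^\top P_lH_l$, so $H$ is stable. Since $\rho(F)\le1$, the equation for $Y_l$ remains uniquely solvable, and $Y_l$ converges. The equation $M_{1,l}=0$ becomes $R^lK_l=B^{l\top}P_lH_l$, so $K=K^*$. Multiplying the equation for $V_l$ by $\epsilon_l$ gives $\Pi_l=F^\top\Pi_lF$.

With $X=Y+\hat\Pi$, the equations $M_{2,l}=0$ become $RG=B^\top XF$. Hence $K^\top RG=(A-H^*)^\top XF$. Substituting this into the equation for $Y$ gives (4).

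The stationary covariance $\Sigma_z$ of $z_t$ satisfies

$$\operatorname{tr}(S_l\Sigma_z)=\epsilon\operatorname{tr}(V_l\bar\Sigma)\to\gamma_l\operatorname{tr}(\Pi_l\bar\Sigma).$$

The $S_l$ are bounded and $\sum_lS_l\succeq\sum_lQ_{22}^l\succ0$. This gives the statements about costs and variance. A nonzero solution of $\Pi_l=F^\top\Pi_lF$ forces $\rho(F)=1$.

Now let the eigenvalues on $\mathbb T$ be simple. The $T_j$ are projectors that commute with $\mathcal L:V\mapsto V-F^\top VF$, and $\mathcal LT_j=\delta_jT_j$. Near the limit, $\mathcal L$ is invertible on their common kernel. Therefore

$$\epsilon V_l=\sum_jy_jT_j(S_l)+\epsilon\,\mathcal R_l(G),\qquad y_j=\epsilon/\delta_j,\tag{11}$$

with $\mathcal R_l$ smooth near the limit. If $v$ is an eigenvector for $\lambda_j$, then $\epsilon v^{\mathsf H}V_lv=y_jv^{\mathsf H}S_lv$. Summing over $l$ shows that $y_j$ is bounded, and (5) follows.

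(b) Substitute the first equality of (11) into (3), treat $y$ as an unknown, and add the equations $y_j\delta_j=\epsilon$. The resulting system is smooth in $(K,G,y,\epsilon)$. At $\epsilon=0$, $M_{1,l}$ depends only on $K_l$, with derivative $-(R^l+B^{l\top}P_l^*B^l)$. The remaining block of the Jacobian is that of (6), with some rows multiplied by $y_j$. The implicit function theorem gives a solution within $\mathcal O(\epsilon)$. It has $\delta_j=\epsilon/y_j>0$, so it is stabilizing, and Lemma 1 applies.

(c) Put $\Xi=BR^{-1}B^\top$. Any solution of (1) satisfies $A=(I+\Xi X)F$. Also $A^\top X^*F^*=X^*-Q_{12}$ is symmetric. Thus

$$X-X^*=F^{*\top}(I+X^*\Xi)XF-F^{*\top}X^*(I+\Xi X)F=F^{*\top}(X-X^*)F.\tag{12}$$

If $\rho(F)\le1$, then $X=X^*$, and hence $F=F^*$ and $G=G^*$. Along a kernel vector of the Jacobian of (6), equation (12) holds to first order. The variation of $X$ therefore vanishes, and so do those of $F$ and $G$. Local uniqueness follows from the implicit function theorem as in (b), with no variables $y_j$. □

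### Proof of Proposition 1

Playing $-KZ$ means $v=(G-K)z$, which gives $F^\circ$. Here $Q_{12}=Q_{22}=Q$. Put $X=(1-\epsilon)Y+\epsilon V$ and $D=V-Y$. By (3), $RG=B^\top XF$, so (2) becomes

$$Y=Q+A^\top XF-\epsilon H^\top DF,\qquad V=Q+A^\top XF+(1-\epsilon)F^\top DF .$$

Subtracting gives $D=F^{\circ\top}DF$. If $\rho(F^\circ)\le1$, then $D=0$ because $F$ is stable. Then $X$ solves (1), and (12) gives $G=G^*$. □

### Polynomial Form of the Gradient

For a linear profile $\Theta$, let $\mathbf f=aI_N+\Theta(I_N\otimes b)$. This is an arbitrary real monic $N\times N$ matrix polynomial of degree $m$. Its determinant is the closed-loop characteristic polynomial.

For stabilizing $\Theta$ and $\Psi$ analytic on the closed disc, let $\Psi\bmod\mathbf f$ be the unique polynomial $\Psi_0$ of degree less than $m$ such that $(\Psi-\Psi_0)\mathbf f^{-1}$ is analytic there. It equals $[\Psi\mathbf f^{-1}]_-\mathbf f$, where $[\cdot]_-$ keeps the negative Fourier modes, so it is smooth in the data. In the scalar case it is Hermite interpolation at the roots, and only analyticity near those roots is needed.

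Put $\mathsf P_1=\epsilon\mathbf 1\mathbf 1^\top$ and $\mathsf P_\perp=I_N-\mathsf P_1$. Let $\alpha$ and $\beta$ be the diagonal parts of $\mathsf P_\perp\tilde{\mathbf f}^{-1}$ and $\mathsf P_1\tilde{\mathbf f}^{-1}$.

**Lemma 2** *The flow (9) is $\dot{\mathbf f}=\Psi\bmod\mathbf f$, where*

$$\Psi=(\alpha\hat s_{11}+\beta\hat s_{21})\mathsf P_\perp+(\alpha\hat s_{12}+\beta\hat s_{22})\mathsf P_1 .$$

*On symmetric profiles, $\mathbf f=h\mathsf P_\perp+f\mathsf P_1$, and the flow is*

$$\begin{aligned}\dot h&=M_1b=\psi_h\bmod h,&\psi_h&=(1-\epsilon)\hat s_{11}/\tilde h+\epsilon\hat s_{21}/\tilde f,\\ \dot f&=M_2b=\psi_f\bmod f,&\psi_f&=(1-\epsilon)\hat s_{12}/\tilde h+\epsilon\hat s_{22}/\tilde f .\end{aligned}\tag{13}$$

*Proof* Let $M_n\mathbf Z$ be half the derivative of agent $n$'s total noiseless cost from $\mathbf Z$ with respect to an impulse in its input at time zero. The analogue of (10) gives $\nabla_{\Theta_n}J_n=-2M_n\Sigma_\Theta$, so $\dot\Theta_n=M_n$.

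Suppose that $\det\mathbf f$ has distinct nonzero roots, and let $\mathbf f(\lambda)w=0$. The trajectory from $w\otimes b(\lambda)$ has states $\lambda^tw\otimes b(\lambda)$ and inputs $\lambda^ta(\lambda)w$. The impulse response has $z$-transforms $(\mathbf f^{-1}e_n)\otimes b$ for the states and $a\mathbf f^{-1}e_n$ for the inputs. Summing a sequence against $\lambda^t$ evaluates its $z$-transform at $1/\lambda$. The components $\xi$ and $z$ of agent $n$ are obtained by applying $e_n^\top\mathsf P_\perp$ and $e_n^\top\mathsf P_1$. Pairing the two trajectories in the cost therefore gives

$$M_n(w\otimes b(\lambda))=e_n^\top\Psi(\lambda)w .$$

Thus $(\Psi-\dot{\mathbf f})(\lambda)w=0$ at every root, and $(\Psi-\dot{\mathbf f})\mathbf f^{-1}$ has no poles. The general case follows by continuity. On symmetric profiles, $\alpha=(1-\epsilon)I/\tilde h$ and $\beta=\epsilon I/\tilde f$. □

Letting $\epsilon\to0$ at fixed gains gives $(B^\top YF-G)b=(\hat s_{12}/\tilde h)\bmod f$. By continuity this holds whenever $\rho(F)\le1$. The left side vanishes exactly when (1) holds, with $X=Y$. This proves that the MFEs are the gains with $\rho(F)\le 1$ for which $f$ divides $\hat s_{12}$.

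### Proof of Theorem 2

By Lemmas 1 and 2, the equilibria are the zeros of (13) among pairs of monic Schur polynomials. These pairs form a bounded open subset of $\mathbb R^{2m}$.

At a zero, $\Omega_h=\psi_h/h$ and $\Omega_f=\psi_f/f$ are analytic on the closed disc. On $\mathbb T$ we have $\tilde h=\zeta^m\bar h$ and $\tilde f=\zeta^m\bar f$, so

$$(1-\epsilon)\Omega_h+\epsilon\Omega_f=w^{\mathsf H}\mathbf s\,w,\qquad w=\big((1-\epsilon)/h,\ \epsilon/f\big).$$

The left side is analytic in the disc and real on $\mathbb T$, so it is a constant $\varrho$. Since $|f|,|h|\le2^m$ on $\mathbb T$, we have $\varrho|fh|^2\le4^m\max_{\mathbb T}\|\mathbf s\|$. Since $fh$ is monic, $\max_{\mathbb T}|fh|\ge1$. Hence $\varrho\le4^m\max_{\mathbb T}\|\mathbf s\|$. Positive definiteness of $\mathbf s$ now bounds $w$, so that

$$|h|\ge c_0,\qquad |f|\ge c_0\epsilon\qquad\text{on }\mathbb T.\tag{14}$$

Here $c_0>0$ depends only on $m$ and on upper and lower bounds for $\mathbf s$.

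Deform $\mathbf s$ linearly to the identity matrix. The estimate holds uniformly along the deformation, so the zeros stay in a compact set of Schur pairs and the Brouwer degree is constant. For $\mathbf s=I$ the only zero is $h=f=\zeta^m$, and the Jacobian there is $-\operatorname{diag}((1-\epsilon)I,\epsilon I)$. The degree is one, so a zero exists. □

### Proof of Theorem 3

(a) Pass to a subsequence with $h\to h_0$ and $f\to f_0$. By (14), $h_0$ is Schur. Since $|\tilde f(\zeta)|\ge(1-|\zeta|)^m$, we have $\psi_h\to\hat s_{11}/\tilde h_0$ and $\psi_f\to\hat s_{12}/\tilde h_0$ locally uniformly in the open disc. By Hurwitz's theorem, $h_0$ divides $\hat s_{11}$, so $h_0=h^*$. Likewise, the Schur factor $r$ of $f_0$ divides $\hat s_{12}$.

Let $\omega\in\mathbb T$ be a root of $f_0$ of multiplicity $k$, and let $\lambda_1,\dots,\lambda_k$ be the roots of $f$ that tend to it. Put

$$g=\prod_i(\zeta-\lambda_i),\qquad g^\sharp=\prod_i(1-\bar\lambda_i\zeta),\qquad u=\frac{\hat s_{22}\,\tilde h\,g^\sharp}{(1-\epsilon)\,\hat s_{12}\,\tilde f}.$$

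The factor $g^\sharp$ cancels against $\tilde f$. By Assumption 2, $u$ converges uniformly near $\omega$ to an analytic function $u_0$ with $u_0(\omega)\ne0$. Since $g$ divides $\psi_f$, it divides $g^\sharp+\epsilon u$. The leading coefficient $\nu$ of $g^\sharp$ satisfies $|\nu|<1$, and reduction modulo $g$ gives $g^\sharp-\nu g=-\epsilon\,(u\bmod g)$. Since $|g|=|g^\sharp|$ on $\mathbb T$,

$$\operatorname{Re}\frac{-\epsilon\,(u\bmod g)}{g^\sharp}=\operatorname{Re}\Big(1-\nu\frac g{g^\sharp}\Big)>0\quad\text{on }\mathbb T.\tag{15}$$

Consider the arc $\{\omega e^{it}:|t|\le t_0\}$, with $t_0$ small and fixed. The polynomial $u\bmod g$ converges to a Taylor polynomial of $u_0$ at $\omega$, so its argument varies little on this arc. The change in the argument of $g^\sharp$ along the arc tends to $-k(\pi-t_0)$. By (15), the argument of the quotient changes by less than $\pi$. Hence $k=1$.

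Evaluating $g^\sharp+\epsilon u$ at $\lambda_1$ gives $(1-|\lambda_1|^2)/\epsilon\to-u_0(\omega)$. Moreover $(\tilde f/g^\sharp)(\omega)\to\omega^m\overline{\omega f_0'(\omega)}$, so

$$u_0(\omega)=\frac{s_{22}(\omega)}{|s_{12}(\omega)|^2\,\overline{\Gamma(\omega)}}.$$

This number is nonzero and is a limit of negative reals. Thus (7) holds. The same computation gives the limit stated in (b).

For the remaining parts we need local coordinates. A regular admissible $f$ has simple roots. Near $(h^*,f)$, let $x$ consist of $h$, the roots near those of $r$, and the arguments $\theta_j$ of the nonreal roots near $\mathbb T$. Let $\delta$ consist of the numbers $\delta_j=1-|\lambda_j|^2$ for the roots near $\mathbb T$, one for each conjugacy class. Denote the base point by $(x_0,0)$.

**Lemma 3** *In these coordinates, (13) has the form*

$$\dot x=\Phi(x,\delta,\epsilon),\qquad \dot\delta_j=-c_j^-(x,\delta,\epsilon)+c_j^+(x,\delta,\epsilon)\,\epsilon/\delta_j,\tag{16}$$

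*where $\Phi$ and $c_j^\pm$ are smooth near $(x_0,0,0)$. At that point $\Phi=0$ and $c_j^\pm>0$. The eigenvalues of $\partial_x\Phi$ there are $-\kappa$, the numbers $-\Omega(\lambda)$ for the roots $\lambda$ of $r$, and positive multiples of the numbers $-\varphi'(\theta_j)$.*

*Proof* A simple root moves according to $\dot\lambda=-\psi_f(\lambda)/f'(\lambda)$. The equations for $h$ and for the interior roots evaluate $\tilde f$ only well inside the disc, so they are smooth.

For a root $\lambda$ near $\mathbb T$, write $\tilde f(\lambda)=\delta_j\,e$, where $e=\prod_{\lambda'\ne\lambda}(1-\bar\lambda'\lambda)$ is smooth and nonzero. Then

$$\frac{\dot\lambda}{\lambda}=-\frac{(1-\epsilon)\hat s_{12}}{\lambda f'\tilde h}-\frac{\epsilon}{\delta_j}\cdot\frac{\hat s_{22}}{\lambda f'e}.$$

When $\delta_j=0$ we have $e=\lambda^m\overline{\lambda f'}$, and the last fraction equals $s_{22}/|f'|^2>0$. Its imaginary part is therefore a smooth multiple of $\delta_j$, so $\dot\theta_j=\operatorname{Im}(\dot\lambda/\lambda)$ is smooth. When $\delta=0$ and $\epsilon=0$, the first term equals $-|s_{12}|^2\bar\Gamma/|f'|^2$, with $\Gamma$ computed from the current $h$ and $f$. Since $\dot\delta_j=-2|\lambda|^2\operatorname{Re}(\dot\lambda/\lambda)$, we obtain (16) and the signs of $c_j^\pm$.

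At $\delta=0$ and $\epsilon=0$, the components of $\Phi$ are

$$\dot h=\frac{\kappa h^*\tilde h^*}{\tilde h}\bmod h,\qquad \dot\lambda=-\frac{\hat s_{12}(\lambda)}{\tilde h(\lambda)f'(\lambda)},\qquad \dot\theta_j=-\sigma_j\sin\big(\varphi(\theta_j)-(j-\tfrac12)\pi\big).$$

Here $\sigma_j>0$, and $\varphi$ is computed from the current $h$ and $r$. All three components vanish at $x_0$. The first linearizes to $-\kappa$ times the variation of $h$. The second linearizes to $-\Omega(\lambda)$ times the variation of $\lambda$. The linearization of the third involves no $\theta_k$ with $k\neq j$. Thus $\partial_x\Phi$ is block triangular with the stated eigenvalues. □

(b) The equilibria near $(h^*,f)$ are the solutions of $\Phi=0$ and $\delta_jc_j^-=\epsilon c_j^+$. Regularity makes $\partial_x\Phi$ invertible, so the Jacobian of this system in $(x,\delta)$ is invertible at $(x_0,0,0)$. There is a locally unique solution $(x_\epsilon,\delta_\epsilon)$, smooth in $\epsilon$. It has $\delta_{\epsilon,j}>0$ for $\epsilon>0$, so it is stabilizing.

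(c) For each $(r,q_0)$, the angles allowed by (8) are zeros of a trigonometric polynomial. If that polynomial vanishes identically, then $\varphi$ is constant and none of these angles is regular. A regular game therefore has finitely many admissible polynomials. The bijection follows from (a), (b) and compactness.

It remains to prove genericity. We may assume $\det A\ne0$. The two extreme coefficients of $\hat s_{12}$ equal $a(0)$, and $Q_{12}$ sets the others freely. So the roots are simple for almost all $Q_{12}$. Similarly, $Q_{11}$ varies $s_{11}$ subject only to $\kappa h^*(0)=a(0)$, so $Q_{11}\mapsto h^*$ is a submersion. If $d\ge1$, then $m\ge2$, and for each $\theta\in(0,\pi)$, adding a multiple of $1$ or of $\zeta$ to $h^*$ changes $\varphi(\theta)$ to first order. By parametric transversality, for almost all $Q_{11}$ the points of $\pi/2+\pi\mathbb Z$ are regular values of each of the finitely many functions $\varphi$. □

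### Proof of Theorem 4

*Part I: symmetric profiles.* Under (L1), $\partial_x\Phi$ is Hurwitz. Put $\Delta_1=|x-x_\epsilon|$, in a suitable Euclidean norm, and $\Delta_2=\sum_j|\delta_j-\delta_{\epsilon,j}|$. On a fixed neighborhood of the base point, the upper right derivative satisfies

$$\dot\Delta_1\le-\mu\Delta_1+\Lambda\Delta_2,$$

with $\mu,\Lambda>0$ independent of $\epsilon$. The numbers $y_j=\epsilon/\delta_{\epsilon,j}$ have positive limits, and

$$\dot\delta_j=-c_j^+y_j\,\frac{\delta_j-\delta_{\epsilon,j}}{\delta_j}+(c_j^+y_j-c_j^-).$$

The last bracket is uniformly Lipschitz and vanishes at the equilibrium. So, after enlarging $\Lambda$, there is $c_1>0$ such that

$$\dot\Delta_2\le-(c_1/\bar\delta)\Delta_2+\Lambda(\Delta_1+\Delta_2)\qquad\text{whenever all }\delta_j\in(0,\bar\delta].$$

For $\bar\delta$ small and independent of $\epsilon$, the function $\Delta=\Delta_1+\frac{\mu}{2\Lambda}\Delta_2$ satisfies $\dot\Delta\le-\frac\mu2\Delta$. Each $\delta_j$ stays positive, since $\dot\delta_j>0$ when $\delta_j/\epsilon$ is small. This proves (a).

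The Jacobian of (16) at the equilibrium has the form

$$\begin{bmatrix}\partial_x\Phi+o(1)&\mathcal O(1)\\ \mathcal O(1)&-\epsilon^{-1}\operatorname{diag}(c_j^+y_j^2)+\mathcal O(1)\end{bmatrix}.$$

Taking a Schur complement shows that $\dim x$ of its eigenvalues converge to those of $\partial_x\Phi$. The real parts of the others tend to $-\infty$.

*Part II: asymmetric perturbations.* At the equilibrium, $\Psi=\boldsymbol\Omega\mathbf f$ with $\boldsymbol\Omega=\Omega_h\mathsf P_\perp+\Omega_f\mathsf P_1$. A perturbation $\mathbf k$ of $\mathbf f$ therefore follows the linearized flow

$$\dot{\mathbf k}=(D\Psi[\mathbf k]-\boldsymbol\Omega\mathbf k)\bmod\mathbf f .$$

As $N\to\infty$, we have $\Omega_h\to\kappa$, $\Omega_f\to\Omega$ and $\epsilon/\tilde f\to0$, locally uniformly in the open disc.

For $N\ge3$, every perturbation is a sum of perturbations of three kinds:

1. symmetric ones, which were treated in Part I;
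2. those with $\mathbf k=\mathsf P_\perp\mathbf k\mathsf P_\perp$ and zero diagonal;
3. those of the form $k_1\mathsf P_\perp\mathsf D\mathsf P_\perp+k_2\mathsf D\mathsf P_1+k_3\mathsf P_1\mathsf D$, where $\mathsf D$ is a constant traceless diagonal matrix and the $k_i$ are scalar polynomials.

For the second kind, $D\Psi[\mathbf k]=0$. Hence $\dot{\mathbf k}=-\Omega_h\mathbf k\bmod h$, and the eigenvalues tend to $-\kappa$.

For the third kind, the diagonal parts of the three matrices are $(1-2\epsilon)\mathsf D$, $\epsilon\mathsf D$ and $\epsilon\mathsf D$. So $\alpha$ and $\beta$ vary by $\alpha'\mathsf D$ and $\beta'\mathsf D$, where

$$\alpha'=-\frac{(1-2\epsilon)\tilde k_1}{\tilde h^2}-\frac{\epsilon\tilde k_2}{\tilde h\tilde f},\qquad \beta'=-\frac{\epsilon\tilde k_3}{\tilde h\tilde f}.$$

Using $\mathsf D\mathsf P_\perp=\mathsf P_\perp\mathsf D\mathsf P_\perp+\mathsf P_1\mathsf D$, we obtain

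$$\begin{aligned}\dot k_1&=(\alpha'\hat s_{11}+\beta'\hat s_{21}-\Omega_hk_1)\bmod h,\\ \dot k_2&=(\alpha'\hat s_{12}+\beta'\hat s_{22}-\Omega_hk_2)\bmod f,\\ \dot k_3&=(\alpha'\hat s_{11}+\beta'\hat s_{21}-\Omega_fk_3)\bmod h .\end{aligned}$$

This system has dimension $3m$ for every $N$, and we compute its limit. Since $h^*$ divides $\hat s_{11}$, the first and third equations tend to $\dot k_1=-\kappa k_1$ and $\dot k_3=-\Omega k_3\bmod h^*$. The eigenvalues of the latter are the values of $-\Omega$ at the roots of $h^*$.

Evaluate the second equation at the roots of $f$. At a root $\lambda\to\omega\in\mathbb T$, the identity $\psi_f(\lambda)=0$ gives

$$\frac{\epsilon}{\tilde f(\lambda)}\to-\frac{s_{12}}{s_{22}\tilde h^*},\qquad\text{and hence}\qquad \Omega_h(\lambda)\to\frac{s_{11}-|s_{12}|^2/s_{22}}{|h^*|^2},$$

with the right sides evaluated at $\omega$. Thus all coefficients converge, and the limit is block triangular. To find the remaining eigenvalues, set $k_1=k_3=0$. At a root of $r$ the limit is $\dot k_2=-\kappa k_2$. At a root $\omega$ of $q$, the value $k=k_2(\omega)$ satisfies

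$$\dot k=-\frac{s_{11}-|s_{12}|^2/s_{22}}{|h^*|^2}\,k+\frac{s_{12}^2}{s_{22}\,\overline{h^*}^{\,2}}\,\bar k .$$

This real-linear map has eigenvalues $-s_{11}/|h^*|^2$ and $-(s_{11}-2|s_{12}|^2/s_{22})/|h^*|^2$. If $\omega=\pm1$, then $k$ is real and only the second occurs.

Under (L1) and (L2), all the limiting eigenvalues in Parts I and II have negative real part. A strictly reversed inequality gives one with positive real part. This proves (b) and (c). □

### Proof of Corollary 1

Assumption 1 holds because $\|Q_{12}\|=\sqrt2<2$. We have $a=\zeta^2$, $b=(1,\zeta)$, $s_{11}=s_{22}=5$, $s_{12}=-1/\zeta$ and $h^*=\zeta^2$. No quadratic divides $\hat s_{12}=-\zeta$, so there is no MFE.

By (8), $q$ may vanish at $1$ but not at $-1$. If $f$ had a pair of nonreal roots on $\mathbb T$, then $\Gamma(\omega)=\bar\omega-\omega$ would not be real. So $f=\zeta(\zeta-1)$ is the only admissible polynomial, and it is regular. For this polynomial $\Omega=1/(1-\zeta)$, and (L1) and (L2) hold. Substituting $h=\zeta^2$ and $f=\zeta(\zeta-\lambda)$ into (13) gives the equation for $\lambda_N$. □

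### Proof of Corollary 2

Here $s_{12}=s_{22}>0$ on $\mathbb T$, so $q_0=1$. Also $\hat s_{12}=\kappa'f^*\tilde f^*$, where $\kappa'>0$ and $f^*=\det(\zeta I-F^*)$.

(a) For a real monic Schur polynomial $g$ of degree $k\ge1$, the function $\vartheta_g(\theta)=\arg g(e^{i\theta})-k\theta/2$ increases strictly from $0$ to $k\pi/2$ on $[0,\pi]$. Indeed, $\operatorname{Re}\,(1-\lambda e^{-i\theta})^{-1}>\frac12$ for $|\lambda|<1$. Put $\vartheta_1=0$.

If $m\le3$ and $q\ne1$, then $d=1$ and $\deg r\le1$. Hence $\varphi=\vartheta_r-\vartheta_{h^*}$ takes values in $(-3\pi/2,\pi/2)$, which contradicts (8). Only $f^*$ is admissible, and Theorems 3(a) and 1(c) give the claim.

(b) As $t$ runs over $(0,\infty)$, the argument of

$$\chi(t)=2(2-2it)\prod_{k=1}^{m-2}(1+k-it)$$

decreases from $0$ to $-(m-1)\pi/2$. Since $m\ge4$, there is $t_*$ with $\chi(t_*)<0$. For small $\tau>0$, let $f^*$ have the roots $1-\tau\pm i\tau t_*$ and $1-\tau k$, $k=1,\dots,m-2$.

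We first realize $f^*$ by a tracking game. Let $F^*$ be its companion matrix, let $B=e_m$, and solve $X^*-F^{*\top}X^*F^*=\eta I$. Put

$$G^*=B^\top X^*F^*,\qquad A=F^*+BG^*,\qquad Q=\eta I-G^{*\top}G^* .$$

Then (1) holds, and $Q\succ0$ for small $\eta>0$. Take $C=cI$. Since $b=(1,\zeta,\dots,\zeta^{m-1})$, we have $s_{11}=s_{22}+mc$, and so $h^*\to\zeta^m$ as $c\to\infty$. The last inequality in (L2) holds for large $c$. The other conditions are strict, so it suffices to verify them with $h^*=\zeta^m$ and then take $c$ large.

For the MFE, $\Omega=\kappa'\tilde f^*$. At the root $1-\tau+i\tau t_*$ this equals $\kappa'\tau^m(\chi(t_*)+\mathcal O(\tau))$, which has negative real part. So the equilibrium near the MFE is unstable.

Group the real roots into $2d-1$ consecutive pairs, and let the roots of $r$ be any $d$ of these pairs. As $\tau\to0$,

$$\varphi(\tau t)\to\sum_{k:\ r(1-\tau k)=0}\arctan(t/k)$$

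in $C^1$ on compact sets. The limit has positive derivative and increases from $0$ to $d\pi$. So for small $\tau$ there are $\theta_1<\dots<\theta_d$ with $\varphi(\theta_j)=(j-\frac12)\pi$ and $\varphi'(\theta_j)>0$.

For the resulting admissible polynomial, $\Omega=\kappa'(f^*/r)\tilde f^*/q$. Both $\tilde f^*$ and $q$ are positive on $(-1,1)$. The polynomial $f^*/r$ is positive at $0$ and at the roots of $r$, because its real roots come in consecutive pairs. Hence (L1) and (L2) hold for each of the $\binom{2d-1}{d}$ choices of $r$. Simple roots, transversal crossings and strict inequalities persist under small changes of the data, so the set of such games is open. □

### Proof of Corollary 3

Take populations from the preceding proof, with $d=1$ and parameters $\tau_l$ on widely separated scales. The polynomials $f_l^*q_l$ are then pairwise coprime. Set $C^{lk}=0$ for $k\ne l$, and choose for each population either $f_l^*$ or $r_lq_l$. Each of the $2^L$ choices gives a solution of (6) with block-diagonal $G$, simple spectrum and positive $y_j$. We show that it is nondegenerate.

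Move along a kernel vector of the Jacobian, with parameter $t$. Let $v(t)$ be an eigenvector of $F$ with eigenvalue $\mu(t)$, such that $v(0)$ lies in block $k$. For $l\ne k$, controllability gives a smooth scalar $w(t)$, with $w(0)=0$, such that

$$E_lv=b_l(\mu)\,w,\qquad -G_lv=a_l(\mu)\,w.\tag{17}$$

Apply row $l$ of the first equation of (6) to $v$. As in Lemma 2, the terms without $\Pi_l$ give $\hat s_{12,l}(\mu)\,w/\tilde h_l^*(\mu)$. By (5), $\Pi_lv$ is either zero or a bounded vector times $v^{\mathsf H}S_lv=\mathcal O(|w|^2)$. Since $\hat s_{12,l}(\mu(0))\neq0$, it follows that $w'(0)=0$. Differentiating (17) gives $G_l'(0)v(0)=0$. The eigenvectors span, so the variation of $G$ is block diagonal.

The diagonal blocks satisfy the linearized equations of the separate populations. Evaluate these equations on eigenvectors and restrict them to $\delta=0$. Up to nonzero factors, they become $\Phi(x,0,0)=0$ with $h=h^*$, together with $c_j^+y_j=\gamma_lc_j^-$. Their Jacobian is invertible by Lemma 3, so the kernel vector is zero.

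Nondegenerate solutions persist, and remain distinct, for small $C^{lk}$. Theorem 1(b) gives $2^L$ equilibria, and all but one are critical. □
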